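# Error Bars as De-initialising Processes for Non-reversible Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov chains which alternate two reversible updates, the first of which leaves the monitored function unchanged and has spectrum bounded away from $-1$. Momentum samplers with partial refreshment are of this form. We prove that the Monte Carlo error, divided by its own random standard deviation, is normal to within $O(n^{-1/2}\log n)$, with no assumption on the mixing rate of the chain. We assume instead that partial sums of the monitored function have uniformly bounded bias, that the initial relative entropy is bounded, and that the variance does not degenerate. Under the corresponding assumptions, we then classify the deterministic scans of a graphical model. The batch means statistic of a single-coordinate function is asymptotically standard normal for all targets if and only if the scan has equally many ascents and descents around every cycle of the graph.

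## 1. Introduction.

A user of Markov chain Monte Carlo (MCMC) monitors a function $h$, and reports its average with an error bar. Often $h$ forgets the initial state quickly while other features of the chain do not. Roberts and Rosenthal (2001) showed which features have to be examined to settle convergence of the whole chain: it is enough to examine a *de-initialising* process, that is, one conditional on which the current state is independent of the initial state. But such a process may be unknown, or very slow. This paper asks whether the error bar for $h$ can be trusted anyway.

Let $\{X_t\}$ have transition kernel $P$ and stationary distribution $\pi$, on a standard Borel space. Centre $h$ so that $\pi(h)=0$, and let $S_n=\sum_{t<n}h(X_t)$. Divide a run of length $n=mb$ into $m\ge2$ batches of length $b$, with sums $B_1,\dots,B_m$, and put
$$\hat\sigma_n^2=\frac1{b(m-1)}\sum_{j=1}^m\Big(B_j-\frac{S_n}m\Big)^2,\qquad \hat T_n=\frac{S_n}{\hat\sigma_n\sqrt n}.$$
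The usual confidence interval treats $\hat T_n$ as standard normal. The usual justification is that $S_n/\sqrt n$ is nearly normal and $\hat\sigma_n$ is nearly constant. Both statements can be false when a slow variable modulates the variance of $h$.

We shall show that, for a large class of non-reversible samplers, the error bar is itself approximately de-initialising for the error:
$$\mathcal L(S_n\mid X_0,\hat\sigma_n)\approx N(0,n\hat\sigma_n^2).$$
To give this a meaning, for random variables $T$ and $Y\ge0$ define
$$\mathcal D(T,Y)=\sup_{B,\chi,x}\Big|\mathbf E\Big[\mathbf 1_B(X_0)\,\chi(\log Y)\,\big(\mathbf 1\{T\le x\}-\Phi(x)\big)\Big]\Big|. \tag{1}$$
Here $\Phi$ is the standard normal distribution function, $x\in\mathbf R$, $B$ is measurable, and $\chi:[-\infty,\infty)\to[0,1]$ is 1-Lipschitz on $\mathbf R$. Thus $\mathcal D(T,Y)$ bounds the Kolmogorov distance of $T$ from normality. It also measures the dependence of $T$ on the starting point and on the size of $Y$.

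**Remark.** Ratios with zero denominator are set to $0$. The letter $C$ denotes an absolute constant which may change from line to line. We write $\|\cdot\|$ for the supremum norm, and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product.

Central limit theorems for a fixed ergodic chain, such as those of Kipnis and Varadhan (1986) and Brown, Rosenthal and Zhou (2026), concern runs long enough for the variance to have averaged out. So does the consistency theory for batch means (Jones et al., 2006). Berry–Esseen bounds make this averaging quantitative, through a spectral gap (Lezaud, 2001; Kloeckner, 2019) or a second Poisson equation for the variance (Srikant, 2024). Recent bounds for studentised sums assume weak dependence of the whole sequence (Williams and Hafouta, 2026; Cai, Lu and Zhang, 2026). De-initialising has been extended to Wasserstein distances by Hasenpflug (2026), again in order to study convergence of the whole chain.

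Two earlier works are closer to ours. Rabinovich et al. (2020) proved Hoeffding inequalities for reversible chains which involve only the mixing time of the monitored function. These give conservative intervals whose width depends on that mixing time. Comets and Janžura (1998) proved a self-normalised central limit theorem without mixing, for random fields whose summands are centred conditionally on all other sites. Our summands have no such property, and some structure is needed in its place: we shall see that the conclusion can fail for a three-block Gibbs sampler.

Section 2 proves the main bound, for a product of two reversible kernels satisfying the conditions (A1)–(A3) stated there. Section 3 gives examples, including generalised Hamiltonian Monte Carlo and lifted walks. Section 4 determines exactly which deterministic scans have valid error bars, for single-coordinate functions of bounded bias. Two elementary comparison lemmas are left to the Appendix.

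## 2. De-initialising by the error bar.

Let $P=RQ$, where $R$ and $Q$ are Markov kernels reversible with respect to $\pi$. Thus $R$ takes $X_t$ to an intermediate state $X_t'$, and then $Q$ takes $X_t'$ to $X_{t+1}$. We assume the following.

**(A1)** For some $\gamma\in(0,1]$, we have $\langle\varphi,R\varphi\rangle\ge-(1-\gamma)\langle\varphi,\varphi\rangle$ for all $\varphi\in L^2(\pi)$.

**(A2)** The update $R$ leaves $h$ unchanged: $h(x')=h(x)$ for $\pi(dx)R(x,dx')$-almost all $(x,x')$.

**(A3)** There is a function $g$ with $\|g\|\le\beta$ such that $|h-(g-Pg)|\le\epsilon$, $\pi$-a.e.

Condition (A3) is a bound on the bias of $h$ alone. For example, suppose that
$$\Big|\sum_{t<k}P^th\Big|\le\beta\quad\pi\text{-a.e.},\qquad 1\le k\le n. \tag{2}$$
Then (A3) holds with $\epsilon=\beta/n$, on taking $g=n^{-1}\sum_{k=1}^n\sum_{t<k}P^th$. Alternatively, if $|P^\ell h|\le\epsilon$ for some lag $\ell$, then it holds with $g=\sum_{t<\ell}P^th$ and $\beta=\ell\|h\|$.

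Set
$$f=g-Pg,\qquad v=P(g^2)-(Pg)^2,\qquad V_n=\sum_{t<n}v(X_t).$$
Then $V_n$ is the predictable variance of the martingale
$$M_n=\sum_{t<n}\big(g(X_{t+1})-Pg(X_t)\big)=\sum_{t<n}f(X_t)+g(X_n)-g(X_0).$$
Finally, let $X_0\sim\mu\ll\pi$, and let $K=\int\log(d\mu/d\pi)\,d\mu$.

**Theorem 1.** *Assume (A1)–(A3). Then for all $n\ge2$ and $0<\sigma\le\beta$,*
$$\mathcal D\Big(\frac{S_n}{\sqrt{V_n}},\,V_n\Big)\le C\big(\mathbf P(V_n<n\sigma^2)+\Lambda\big),\qquad\text{where}\quad\Lambda=\frac{\beta^3(K+\log n)}{\gamma\,\sigma^3\sqrt n}+\frac{\epsilon\sqrt n}{\sigma}.$$

The bound involves no mixing time or spectral gap of $P$, and does not ask that $V_n$ be concentrated. The chain need not even be irreducible. The order in $n$ is optimal up to the logarithm, as independent random signs show. We do not claim that the dependence on $\beta$, $\gamma$ or $K$ is optimal.

To prove Theorem 1 we need a lemma and a proposition. The idea is to compare the run with one in which a single $R$-update is omitted. At the omission, the past and the future are generated by the same sequence of kernels, and this symmetry leads to Stein's identity for the normal law. The errors are paid for by the decrease of entropy, which is small in total whether or not the chain mixes. Entropy is used in a similar spirit by Guo, Papanicolaou and Varadhan (1988) and by Benjamini et al. (2015). That time symmetry can decouple fluctuations goes back at least to De Masi et al. (1989).

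By scaling we take $\beta=1$, so that $|f|\le2$ and $0\le v\le1$. For the lemma and the proposition we also assume that $\epsilon\le n^{-1/2}$ and $K<\infty$. Write $\kappa=K+\log n$ and $a=(f,v)$. Let $U$ be uniform on $[0,1]^2$, independent of the chain, and set
$$Z_t=U-(g(X_0),0)+\sum_{i\le t}a(X_i),\qquad A=Z_{n-1}+(g(X_n),0)=U+(M_n,V_n).$$
Let $\mathcal F_t$ be generated by $U,X_0,X_0',\dots,X_{t-1}',X_t$.

For a bounded measurable $G$ on $\mathbf R^2$, define
$$W_{n-1}(y,z)=\int Q(y,dx)\,G\big(z+(g(x),0)\big),$$
and recursively
$$W_{t-1}(y,z)=\iint Q(y,dx')\,R(x',dx)\,W_t\big(x,z+a(x')\big). \tag{3}$$
Thus $W_t(X_t',Z_t)=\mathbf E[G(A)\mid\mathcal F_t,X_t']$. With kernels acting on the first variable, put
$$G_t=RW_t(X_t,Z_t)=\mathbf E[G(A)\mid\mathcal F_t],\qquad\hat G_t=W_t(X_t,Z_t).$$
So $\hat G_t$ is what the conditional expectation would be if the next $R$-update were omitted.

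Let
$$\omega(dx,dx',dy)=\pi(dx)R(x,dx')Q(x',dy)=\pi(dy)Q(y,dx')R(x',dx). \tag{4}$$
The law of $(x,x')$ under $\omega$ is symmetric. Below, unmarked integrals and the norm $\|\cdot\|_2$ refer to $\omega\otimes dz$, and we often suppress the variable $z$.

Let $\rho_t$ be the density of $(X_t,Z_t)$ with respect to $\pi\otimes dz$. Then $R\rho_t$ and $QR\rho_t$ are the densities of $(X_t',Z_t)$ and $(X_{t+1},Z_t)$. Write $\operatorname{Ent}\rho=\int\rho\log\rho$. By Jensen's inequality, and since $(x,z)\mapsto(x,z+a(x))$ preserves $\pi\otimes dz$,
$$\operatorname{Ent}\rho_t\ge\operatorname{Ent}R\rho_t\ge\operatorname{Ent}QR\rho_t=\operatorname{Ent}\rho_{t+1}.$$
Now $\operatorname{Ent}\rho_0=K$. Also $Z_n$ lies in a fixed rectangle of area at most $Cn^2$, so $\operatorname{Ent}\rho_n\ge-\log(Cn^2)$. Put $d_t=\operatorname{Ent}\rho_t-\operatorname{Ent}\rho_{t+1}$. Since squared Hellinger distance is at most relative entropy, we obtain
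$$\big\|\sqrt{\rho_t(x)}-\sqrt{R\rho_t(x')}\big\|_2^2\le d_t,\qquad\big\|\sqrt{\rho_t(x)}-\sqrt{QR\rho_t(y)}\big\|_2^2\le d_t,\qquad\sum_{t<n}d_t\le C\kappa. \tag{5}$$

We also note that, for probability densities $p,p'$ with $\|\sqrt{p'}-\sqrt p\|_2^2\le d$ and any bounded $\xi$,
$$\Big|\int(p'-p)\xi\Big|\le2\Big(d\int p\,\xi^2\Big)^{1/2}+d\,\|\xi\|. \tag{6}$$
This follows from $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$.

**Lemma 2.** *For every bounded measurable $G$,*
$$\sum_{t<n}\mathbf E(\hat G_t-G_t)^2\le\frac{C\kappa}\gamma\|G\|^2, \tag{7}$$
*and*
$$\sum_{t<n}\big|\mathbf E[h(X_t)(\hat G_t-G_t)]\big|\le\frac{C\kappa}\gamma\|G\|. \tag{8}$$

**Proof.** Fix $t$, and write $\rho=\rho_t$, $W=W_t$ and $\nabla\varphi=\varphi(x')-\varphi(x)$. By (A1) and the spectral theorem, $I-R\le\gamma^{-1}(I-R^2)$. Hence for any $\varphi,\tilde\varphi\in L^2(\pi\otimes dz)$,
$$\|\nabla\varphi\|_2^2=2\langle\varphi,(I-R)\varphi\rangle\le\frac2\gamma\|\varphi(x')-R\varphi(x)\|_2^2\le\frac2\gamma\|\varphi(x')-\tilde\varphi(x)\|_2^2. \tag{9}$$
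Taking $\varphi=\sqrt\rho$ and $\tilde\varphi=\sqrt{R\rho}$, and using (5) and the triangle inequality, we get
$$\|\nabla\sqrt\rho\|_2^2\le2d_t/\gamma,\qquad\big\|\sqrt{\rho(x)}-\sqrt{R\rho(x)}\big\|_2^2\le6d_t/\gamma. \tag{10}$$

Let $\psi=\min(\sqrt\rho,\sqrt{R\rho})$. Then
$$|\nabla\psi|\le\big|\sqrt{\rho(x)}-\sqrt{R\rho(x')}\big|+\big|\sqrt{R\rho(x)}-\sqrt{\rho(x')}\big|,$$
so $\|\nabla\psi\|_2^2\le4d_t$. Apply (9) with $\varphi=\psi W$ and $\tilde\varphi=\psi\,RW$. Here
$$\varphi(x')-\tilde\varphi(x)=W(x')\nabla\psi+\psi(x)\big(W(x')-RW(x)\big).$$
Since $\psi^2\le\rho$, it follows that
$$\|\nabla(\psi W)\|_2^2\le\frac C\gamma\big(d_t\|G\|^2+q_t\big),\qquad\text{where}\quad q_t=\mathbf E\big(W_t(X_t',Z_t)-G_t\big)^2 .$$
The $q_t$ are second moments of distinct increments of a martingale bounded by $\|G\|$, so $\sum_tq_t\le\|G\|^2$. Next,
$$\sqrt{\rho(x)}\,\nabla W=\big(\sqrt{\rho(x)}-\psi(x)\big)\nabla W+\nabla(\psi W)-W(x')\nabla\psi.$$
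Bounding the first term by (10), we conclude that
$$\int\rho(x)(\nabla W)^2\le\frac C\gamma\big(d_t\|G\|^2+q_t\big). \tag{11}$$
By Jensen's inequality the left side is at least $\mathbf E(\hat G_t-G_t)^2$. Summing over $t$ gives (7).

By (A2), the function $h(x)\nabla W$ changes sign when $x$ and $x'$ are exchanged. Therefore
$$\mathbf E[h(X_t)(G_t-\hat G_t)]=\int\rho(x)\,h(x)\nabla W=\frac12\int\big(\rho(x)-\rho(x')\big)\,h(x)\nabla W .$$
We have $|h|\le3$. By (6), (10) and (11), this quantity is at most
$$\frac C\gamma\big(d_t\|G\|+\sqrt{d_tq_t}\,\big)$$
in absolute value. Summing and using the Cauchy–Schwarz inequality gives (8). ∎

Note that (8) is better, by a factor of about $\sqrt n$, than what (7) alone would give. This gain is the main use of (A2).

**Proposition 3.** *Let $F$, $F'$ and $H$ be bounded measurable functions on $\mathbf R^2$ such that*
$$|F(z+w)-F(z)-w_1F'(z)|\le H(z)\qquad\text{whenever }|w_1|,|w_2|\le6. \tag{12}$$
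*Then, writing $A=(A_1,A_2)$,*
$$\big|\mathbf E[A_1F(A)-A_2F'(A)]\big|\le C\Big(\frac\kappa\gamma\big(\|F\|+\sqrt n\|F'\|+\sqrt n\|H\|\big)+n\epsilon\|F\|+n\,\mathbf EH(A)\Big). \tag{13}$$

**Proof.** Write $\approx$ for equality up to the right side of (13). Let $W_t$ be the functions (3) for $G=F$. For $1\le t\le n-2$, define
$$\xi_t(x,x',y,z)=W_t\big(x,z+a(x')\big)-W_{t-1}(y,z),\qquad\Xi_t=\xi_t(X_t,X_t',X_{t+1},Z_t).$$
We shall evaluate $J=\sum_{t=1}^{n-2}\mathbf E[g(X_{t+1})\,\Xi_t]$ in two ways.

First we expand $\Xi_t$. By (12),
$$\big|W_t(X_t,Z_t+a(X_t'))-\hat F_t-f(X_t')\hat F'_t\big|\le\hat H_t .$$
The function $W_{t-1}$ is the same expectation as $W_{t+1}$, but for a run with two further $P$-steps at the end. Thus for each $y$ we can write
$$W_{t+1}(y,z)=\mathbf EF(z+\Gamma),\qquad W_{t-1}(y,z)=\mathbf EF(z+\Gamma+\Gamma'),$$
where $\Gamma'$ is the increment of $(M,V)$ over those two steps. In particular $|\Gamma_1'|\le4$, $0\le\Gamma'_2\le2$, and $\mathbf E[\Gamma_1'\mid\Gamma]=0$. Apply (12) at the point $Z_{t+1}+\Gamma$, with $w=\Gamma'-a(X_{t+1})$, and average over $(\Gamma,\Gamma')$. This gives
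$$\big|W_{t-1}(X_{t+1},Z_t)-\hat F_{t+1}+f(X_{t+1})\hat F'_{t+1}\big|\le\hat H_{t+1}.$$
Hence
$$\Xi_t=\hat F_t-\hat F_{t+1}+f(X_t')\hat F_t'+f(X_{t+1})\hat F'_{t+1}+\theta_t,\qquad|\theta_t|\le\hat H_t+\hat H_{t+1}. \tag{14}$$

Since $\{F_t\}$ is a martingale, $\sum_t\mathbf E(F_{t+1}-F_t)^2\le\|F\|^2$. So by (14) and (7),
$$\sum_t\mathbf E\,\Xi_t^2\le C\Big(\frac\kappa\gamma\|F\|^2+n\|F'\|^2+n\|H\|^2\Big). \tag{15}$$
By (3) and the second expression in (4), $\xi_t$ has conditional mean zero under $\omega$ given $y$, for each $z$. Therefore
$$\mathbf E[g(X_{t+1})\,\Xi_t]=\int\big(\rho_t(x)-QR\rho_t(y)\big)\,g(y)\,\xi_t .$$
By (5) and (6), this is at most $2(d_t\,\mathbf E\,\Xi_t^2)^{1/2}+2d_t\|F\|$ in absolute value. Summing over $t$ and using (15), we find that $J\approx0$.

For the second evaluation we substitute (14) into $J$. If $G$ is $F'$ or $H$, and $c$ is any function with $\|c\|\le1$, then (7) and the Cauchy–Schwarz inequality give
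$$\sum_{t<n}\mathbf E[c(X_t)\hat G_t]\approx\sum_{t<n}\mathbf E[c(X_t)G_t]=\mathbf E\Big[G(A)\sum_{t<n}c(X_t)\Big]. \tag{16}$$
In particular the terms $\theta_t$ contribute $\approx0$. A bounded number of terms at either end of the sums below may also be added or removed.

The first two terms of (14) contribute
$$\sum_t\mathbf E\big[Pg(X_t)\hat F_t-g(X_{t+1})\hat F_{t+1}\big]\approx-\sum_{t<n}\mathbf E[f(X_t)\hat F_t]\approx-\sum_{t<n}\mathbf E[f(X_t)F_t]\approx-\mathbf E[A_1F(A)].$$
The middle step uses (8) and $|f-h|\le\epsilon$. The last step uses $|A_1-\sum_{t<n}f(X_t)|\le3$.

In the next two terms of (14) we may replace $f(X_t')$ by $f(X_t)$. Indeed, these differ by at most $2\epsilon$ by (A2), and $n\epsilon\le\sqrt n$. Since $f\cdot(Pg+g)=g^2-(Pg)^2$, we see from (16) that these two terms contribute
$$\approx\mathbf E\Big[F'(A)\sum_{t<n}\big(g^2-(Pg)^2\big)(X_t)\Big].$$
The sum here differs from $V_n$ by $\sum_{t<n}(g^2-P(g^2))(X_t)$. This is a martingale with bounded increments plus a bounded term, so its $L^2$ norm is at most $C\sqrt n$. The contribution is therefore $\approx\mathbf E[A_2F'(A)]$.

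We conclude that $0\approx J\approx\mathbf E[A_2F'(A)-A_1F(A)]$. ∎

**Proof of Theorem 1.** Put $r=n\sigma^2$, $p=\mathbf P(V_n<r)$ and $\tilde T=A_1/\sqrt{A_2}$. We first show that, for every initial distribution,
$$\sup_{\chi,x}\big|\mathbf E\big[\chi(\log A_2)(\mathbf 1\{\tilde T\le x\}-\Phi(x))\big]\big|\le C(p+\Lambda). \tag{17}$$

Let
$$\Delta=\sup_x|\mathbf P(\tilde T\le x)-\Phi(x)|,\qquad\vartheta=3+\sqrt{\log n},\qquad\delta=\frac L{\sigma^3\sqrt n},$$
where $L\ge36$ is an absolute constant to be chosen. Until it is chosen, the constants $C$ do not depend on $L$. We may assume that $\Lambda$ is less than a small constant depending on $L$, since otherwise (17) is trivial. Then $\epsilon\le n^{-1/2}$, $r\ge24$, $\vartheta\le\sqrt r$, and $36/\sqrt r\le\delta\le1$.

Let $\phi_y$ be the bounded solution of Stein's equation
$$\phi_y'(t)-t\phi_y(t)=\mathbf 1\{t\le y\}-\Phi(y).$$
It satisfies $|\phi_y|\le1$ and $|\phi_y'|\le1$ (Chen, Goldstein and Shao, 2011, Lemma 2.3). For $t<y$ it equals $(1-\Phi(y))\int_0^\infty e^{tw-w^2/2}dw$. So on that range $(t\phi_y)'=\phi_y''$ is positive and increasing, and is thus at most $\phi_y(y)+y\phi_y'(y-)\le1+|y|$. Since $\phi_y(t)=\phi_{-y}(-t)$, the same bound holds for $t>y$.

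Fix $x$ with $|x|\le1+\sqrt{\log n}$. Let $k(t)$ and $\phi(t)$ be the averages of $\mathbf 1\{t\le y\}$ and $\phi_y(t)$ over $y\in[x,x+\delta]$, and let $\bar k=\int k\,d\Phi$. Then
$$\phi'-t\phi=k-\bar k,\qquad|\phi|,|\phi'|\le1,\qquad|(t\phi)'|\le\vartheta,\qquad|\phi''|\le\vartheta+\delta^{-1}\mathbf 1_{[x,x+\delta]}.$$
Given $\chi$, let $c(u)$ equal $0$ for $u\le r/2$, equal $\chi(\log u)$ for $u\ge r$, and be linear in between. Thus $|c'|\le2/r$. Define
$$F(s,u)=c(u)\,u^{-1/2}\phi(s/\sqrt u),\qquad F'=\partial_sF,$$
both being zero for $u\le r/2$. Then $\|F\|\le Cr^{-1/2}$ and $\|F'\|\le C/r$. Also
$$sF-uF'=-c(u)\big(k(s/\sqrt u)-\bar k\big),\qquad|\partial_uF|\le C\vartheta r^{-3/2},\qquad|\partial_s^2F|\le Cr^{-3/2}|\phi''(s/\sqrt u)|.$$

We claim that (12) holds with $H(s,u)=0$ for $u<r/4$, and
$$H(s,u)=Cr^{-3/2}\big(\vartheta+\delta^{-1}\mathbf 1\{|s/\sqrt u-x|\le2\delta\}\big)\qquad\text{for }u\ge r/4.$$
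Indeed, consider the square of half-side $6$ centred at $(s,u)$. If $u<r/4$, then $F$ vanishes on it. If $u\ge r/4$, and some point $(s_1,u_1)$ of the square has $u_1\ge r/2$ and $s_1/\sqrt{u_1}\in[x,x+\delta]$, then
$$\Big|\frac s{\sqrt u}-\frac{s_1}{\sqrt{u_1}}\Big|\le\frac6{\sqrt u}+\frac{6\vartheta}u\le\frac{36}{\sqrt r}\le\delta .$$
The claim now follows from Taylor's theorem.

We have $\|H\|\le C/r$. Furthermore $nr^{-3/2}=\delta/L$ and $\mathbf P(|\tilde T-x|\le2\delta)\le2\Delta+2\delta$, so
$$n\,\mathbf EH(A)\le\frac{C\vartheta}{\sigma^3\sqrt n}+\frac{C\Delta}L .$$
Proposition 3 therefore gives $|\mathbf E[c(A_2)(k(\tilde T)-\bar k)]|\le C\Lambda+C\Delta/L$. Since $A_2\ge V_n$, it follows that
$$\big|\mathbf E\big[\chi(\log A_2)(k(\tilde T)-\bar k)\big]\big|\le p+C\Lambda+C\Delta/L. \tag{18}$$

Take $\chi\equiv1$. For $|x|\le\sqrt{\log n}$, apply (18) at $x$ and at $x-\delta$. For larger $|x|$, use monotonicity and $\Phi(-\sqrt{\log n})\le n^{-1/2}$. We obtain
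$$\Delta\le p+C\Lambda+C\Delta/L+\delta+n^{-1/2}.$$
Choosing $L\ge2C$ gives $\Delta\le C(p+\Lambda)$.

Now let $\chi$ be arbitrary. For $|x|\le\sqrt{\log n}$, replacing $k(\tilde T)-\bar k$ in (18) by $\mathbf 1\{\tilde T\le x\}-\Phi(x)$ costs at most $2\Delta+2\delta$. For larger $|x|$, we have $\mathbf E|\mathbf 1\{\tilde T\le x\}-\Phi(x)|\le\Delta+2n^{-1/2}$. This proves (17).

Next let $\mu(B)>0$. The relative entropy $K_B$ of $\mu(\cdot\mid B)$ satisfies $\mu(B)K_B\le K+\log2$. Applying (17) to $\mu(\cdot\mid B)$ and multiplying by $\mu(B)$, we get $\mathcal D(\tilde T,A_2)\le C(p+\Lambda)$.

Finally, on the event $\{V_n\ge r\}$ we have
$$\Big|\frac{S_n}{\sqrt{V_n}}-\tilde T\Big|\le\frac{3+n\epsilon}{\sqrt r}+\frac{|\tilde T|}r,\qquad\Big|\log\frac{A_2}{V_n}\Big|\le\frac1r .$$
The theorem follows from Lemma A1 of the Appendix. ∎

The user does not know $V_n$, but batch means track it even when it is random. Combining Theorem 1 with Lemmas A1 and A2 gives the following.

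**Corollary 4.** *Under the assumptions of Theorem 1,*
$$\mathcal D(\hat T_n,\hat\sigma_n^2)\le C\Big(\mathbf P(\hat\sigma_n<2\sigma)+\Lambda+\Big(\frac{\beta^4}{\sigma^4m}\Big)^{1/3}+\frac\beta{\sigma\sqrt b}\Big).$$
*In particular, consider any sequence of such chains, functions and initial distributions, with $\beta$ and $\gamma$ fixed, $\epsilon=o(n^{-1/2})$, $K=o(\sqrt n)$, and $m,b\to\infty$. If $1/\hat\sigma_n$ is bounded in probability, then $\mathcal D(\hat T_n,\hat\sigma_n^2)\to0$, and so $\hat T_n\Rightarrow N(0,1)$.*

## 3. Examples.

1. *Momentum samplers.* Let the state be a position and a momentum, and let $h$ depend only on the position. Suppose that reversal of the momentum, written $J$ in this example, preserves $\pi$. Many non-reversible samplers have the form $P=OD$. Here $D$ is a $\pi$-preserving move satisfying *skew detailed balance*, $D^*=JDJ$. The kernel $O$ is a $\pi$-reversible refreshment of the momentum which commutes with $J$.

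   Following Andrieu and Livingstone (2021), write $P=(OJ)(JD)$. Both factors are reversible, and $R=OJ$ satisfies (A2). Let $\Pi$ be conditional expectation given the position, and suppose that $O-\Pi$ has $L^2(\pi)$ operator norm at most $1-\gamma$. Then $R=\Pi+(O-\Pi)J$ satisfies (A1).

   This covers generalised Hamiltonian Monte Carlo (Horowitz, 1991), in which the Gaussian momentum is refreshed by an autoregression with coefficient $1-\gamma$. It also covers guided and lifted walks (Gustafson, 1998; Diaconis, Holmes and Neal, 2000) whose direction is redrawn with probability $\gamma$ at each step. In each case $\gamma$ is a tuning parameter, and (A1) and (A2) hold for every target. These chains need not be close to reversible. In a guided walk, for instance, a move to the right which keeps its direction is a transition whose reversal is impossible.

2. *Two-block Metropolis-within-Gibbs.* Let $Q$ update a block containing the arguments of $h$, and let $R$ update the remaining coordinates. Then (A2) holds. Condition (A1) holds with $\gamma=1$ if $R$ is a Gibbs update, and it holds whenever $R(x,\{x\})\ge\gamma/2$ for all $x$. If $R$ is a Gibbs update, the monitored block is itself a reversible Markov chain, as in data augmentation. For a Metropolis update it need not be Markovian.

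3. *Reversible chains.* Taking $R=I$ and $\gamma=1$, only (A3) remains to be checked.

4. *Small bias without mixing.* Suppose that a $\pi$-preserving involution commutes with $P$ and changes the sign of $h$. Suppose also that the chains started from any state and from its mirror image can be coupled to coalesce in expected time at most $\tau$. Then $|P^th(x)|$ is at most $\|h\|$ times the probability that they have not coalesced by time $t$. Hence (2) holds for every $n$, with $\beta=\tau\|h\|$. This places no restriction on how slowly the invariant functions, such as scale parameters, converge.

**Remark.** Condition (A3) is an assumption about the sampler, and the output cannot certify it. An unvisited mode in which $h$ has a different mean will violate it. What Theorem 1 shows is that, under (A1) and (A2), slow variables which affect only the fluctuations of $h$ do no harm.

## 4. Application to deterministic scans.

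Let $\mathcal G$ be a graph on $\{1,\dots,d\}$. A *local sampler* on $\mathcal G$ consists of a distribution $\pi$ on a product of $d$ standard Borel spaces, together with $\pi$-reversible kernels $P_1,\dots,P_d$. The kernel $P_j$ changes only coordinate $j$, by a rule which depends only on that coordinate and its neighbours. The chain has kernel $P=P_1P_2\cdots P_d$. The Gibbs and single-site Metropolis samplers for a Markov random field on $\mathcal G$ are examples.

As we travel around a cycle of $\mathcal G$, call a step from $i$ to $j$ an *ascent* if $i<j$, and a *descent* otherwise. Say that the scan is *balanced* if every cycle has as many ascents as descents. This is the *consistent ordering* of Young (1954), from the theory of iterative linear solvers; see Roberts and Sahu (1997) for the connection between such solvers and Gaussian Gibbs samplers.

Consider a sequence of local samplers on $\mathcal G$, with functions $h$ and initial distributions, indexed by $n=mb$ with $m,b\to\infty$. Everything except $\mathcal G$ may depend on $n$. Call the sequence *admissible* if, for some fixed $\gamma$ and $\beta$:

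- each $P_j$ satisfies the inequality in (A1);
- $h$ depends on a single coordinate, has $\pi(h)=0$, and satisfies (2);
- $K=o(\sqrt n)$, and $1/\hat\sigma_n$ is bounded in probability.

**Theorem 5.** *If the scan is balanced, then $\hat T_n\Rightarrow N(0,1)$ along every admissible sequence. If it is not balanced, then there is an admissible sequence of stationary Gibbs samplers, on finite state spaces, along which $\hat T_n$ converges in distribution to a limit with non-zero mean.*

For example, if $\mathcal G$ is a tree, as for nested hierarchical models and state space models, then every scan is balanced. If $\mathcal G$ contains an odd cycle, as for three mutually dependent blocks, then none is. On a rectangular grid, both the row-by-row scan and the checkerboard scan are balanced. On a torus with even sides of length at least four, the checkerboard scan is balanced but the row-by-row scan is not.

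**Proof of Theorem 5, first statement.** By balance, we can sum ascents minus descents along paths to obtain a function $\ell:\{1,\dots,d\}\to\{0,\dots,d-1\}$, with $\ell(j)=\ell(i)+1$ whenever $i<j$ are adjacent.

Realise each update as a function of the coordinates it depends on and of its own independent uniform variable. The values produced then depend only on the relative order of updates at equal or adjacent sites. Give the $t$-th update of site $j$, for $t\ge1$, the *clock time* $\ell(j)+2t$. If $i<j$ are adjacent, then
$$\ell(i)+2t<\ell(j)+2t<\ell(i)+2(t+1).$$
So performing the updates in order of clock time produces the same values as the original scan.

At each clock time $c>d$, the sites updated are exactly those with $\ell(j)\equiv c\pmod2$, and no two of these are adjacent. Let $h$ depend on site $j_0$. Let $Q$ be the product of the $P_j$ with $\ell(j)\equiv\ell(j_0)\pmod 2$, and let $R$ be the product of the others. Each of $R$ and $Q$ is a product of commuting reversible kernels, and so is reversible. A product of numbers in $[-1+\gamma,1]$ lies in that interval, so $R$ satisfies (A1) by the spectral theorem. Clearly $R$ satisfies (A2).

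Let $\tilde X_t$ be the configuration just after clock time $\ell(j_0)+2(t+d)$. Then $\{\tilde X_t\}$ is a Markov chain with kernel $RQ$, and $h(\tilde X_t)=h(X_{t+d})$. Since $\tilde X_0$ is obtained from $X_0$ by $\pi$-preserving kernels, its relative entropy is at most $K$.

All the updates leading to $\tilde X_0$ belong to the first $2d$ sweeps. Starting from $\tilde X_0$, we may therefore complete those sweeps, and then continue with the original scan. The first $d$ values $h(\tilde X_t)$ are each bounded by $\beta$, and the later ones are $h(X_{2d}),h(X_{2d+1}),\dots$. Hence $RQ$ satisfies (2), with $(d+1)\beta$ in place of $\beta$.

Passing from $X$ to $\tilde X$ changes $S_n$ and each batch sum by at most $2d\beta$. It therefore changes $S_n/\sqrt n$ and $\hat\sigma_n$ by $o(1)$. The result follows by applying Corollary 4 to $\{\tilde X_t\}$. ∎

For the second statement we construct a random interface which diffuses slowly. The imbalance of the scan will correlate its displacement with the Monte Carlo error.

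Let $i_0,i_1,\dots,i_k=i_0$ be a cycle of $\mathcal G$ whose number of ascents minus descents is $\nu\ne0$. For $N>4k$, let $\pi$ be uniform on the set of heights $u_0,\dots,u_k\in\mathbf Z/N\mathbf Z$ with $u_j-u_{j-1}=\pm1$ for $1\le j\le k$. Site $i_0$ holds the pair $(u_0,u_k)$. Site $i_j$ holds $u_j$ for $0<j<k$, and all other sites are constant. This is a Markov random field on $\mathcal G$.

Run its Gibbs sampler in stationarity, and lift the heights to $\mathbf Z$. The *slopes* $(u_j-u_{j-1})_{j}$ form a Markov chain on $\{-1,1\}^k$ which does not depend on $N$. It is irreducible, since in one sweep it can exchange any two adjacent slopes, or reverse an end slope, while changing nothing else. Let $h_0=u_k-u_0$. This is a function of the slopes, and it is also a function of site $i_0$ alone.

**Lemma 6.** *There are a function $g_0$ of the slopes and a weighted average $Y$ of the heights, neither depending on $N$, with the following properties. First, $h_0=g_0-Pg_0$, and $v_0=P(g_0^2)-(Pg_0)^2$ is strictly positive. Second, $Y_t=Y(X_t)$ is a martingale. Third, with $D_{t+1}=g_0(X_{t+1})-Pg_0(X_t)$,*
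$$\mathbf E(Y_1-Y_0)^2=2/k,\qquad\mathbf E[D_1(Y_1-Y_0)]=\nu/k.$$

**Proof.** Consider one sweep, taking $u$ to $u'$. Let $e_j$ be the degree of $j$ in the path $0,1,\dots,k$. Let $\zeta_j$ be $e_ju_j'$ minus the sum of the neighbouring heights at the moment when $u_j$ is updated.

At the two ends, $\zeta_j$ is a fair sign, and these two signs are independent. In the interior, $\zeta_j$ is twice a fair sign if the two neighbours agree, which has stationary probability $1/2$, and is zero otherwise. So given $u$ the $\zeta_j$ are centred and orthogonal, and in stationarity $\mathbf E\zeta_j^2=e_j$.

Write each edge of the path as $(l,j)$, where $u_l$ is updated before $u_j$. This edge contributes $u_l'-u_j$ to $\zeta_l$, and $u_j'-u_l'$ to $\zeta_j$. Hence for any numbers $c_0,\dots,c_k$,
$$\sum_jc_j\zeta_j=\sum_{(l,j)}(c_j-c_l)(u_j'-u_l')+\sum_{(l,j)}c_l\,(u_j'-u_j). \tag{19}$$
Taking $c_j\equiv1/k$ shows that $Y=k^{-1}\sum_{(l,j)}u_j$ has increment $k^{-1}\sum_j\zeta_j$. So $Y_t$ is a martingale, and its increments have variance $k^{-2}\sum_je_j=2/k$.

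Now take $c_j=j-k/2+\nu/(2k)$. The first sum on the right of (19) is then $h_0(u')$. The values of $c$ at the midpoints of the edges add up to $\nu/2$. Moreover $c_l$ is $1/2$ below the midpoint value on an ascent, and $1/2$ above it on a descent. Thus $\sum_{(l,j)}c_l=0$, so that $b_0=\sum_{(l,j)}c_lu_j$ is a function of the slopes.

Put $g_0=h_0+b_0$. Then (19) reads $\sum_jc_j\zeta_j=g_0(u')-b_0(u)$. It follows that $Pg_0=b_0$ and $D_1=\sum_jc_j\zeta_j$. Hence $h_0=g_0-Pg_0$ and $v_0\ge c_0^2+c_k^2>0$. The required covariance is $k^{-1}\sum_je_jc_j=\nu/k$. ∎

**Proof of Theorem 5, second statement.** Let $s(x)=3+\cos x+\sin2x$, so that $s\ge1$. Fix $\lambda>0$. Put $\alpha=2\pi/N$, and choose $N=N(n)$ so that $2n\alpha^2/k\to\lambda$. Functions such as $s(\alpha Y)$ and $s(\alpha u_0)$ do not depend on the lifting. In what follows, $O(\cdot)$ is uniform over the states.

Both $u_0-Y$ and the increments of $Y$ are bounded. So by Taylor's theorem and Lemma 6,
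$$s(\alpha u_0)h_0-(I-P)\big[s(\alpha Y)g_0\big]=\alpha s'(\alpha Y)\,w+O(\alpha^2),$$
where
$$w(x)=\big((u_0-Y)h_0\big)(x)+\mathbf E[(Y_1-Y_0)g_0(X_1)\mid X_0=x].$$
This $w$ is a function of the slopes which does not depend on $N$. By irreducibility, $w-\pi(w)=g_1-Pg_1$ for some function $g_1$ of the slopes. Define
$$h^*=s(\alpha u_0)h_0-\alpha\,\pi(w)\,s'(\alpha u_0),\qquad g=s(\alpha Y)g_0+\alpha s'(\alpha Y)g_1 .$$
Then $h^*=g-Pg+O(\alpha^2)$, and in particular $\pi(h^*)=O(\alpha^2)$. Let $h=h^*-\pi(h^*)$. It depends only on site $i_0$, and satisfies (A3) with $\beta=O(1)$ and $\epsilon=O(1/n)$. Hence it also satisfies (2) with a fixed constant.

The martingale increments of $g$ are $s(\alpha Y_t)D_{t+1}+O(\alpha)$, and the $O(\alpha)$ terms are themselves martingale increments. Thus $S_n-\sum_{t<n}s(\alpha Y_t)D_{t+1}$ is bounded in $L^2$, and
$$V_n=\sum_{t<n}s(\alpha Y_t)^2v_0(X_t)+O(\sqrt n).$$
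In particular $V_n/n$ is bounded below for large $n$. By Lemma A2, $n\hat\sigma_n^2/V_n\to1$ in probability. So the sequence is admissible.

By the functional central limit theorem for stationary ergodic martingale increments, the pair of processes
$$\alpha\big(Y_{\lfloor n\tau/\lambda\rfloor}-Y_0\big),\qquad\Big(\frac\lambda{n\,\pi(v_0)}\Big)^{1/2}\sum_{1\le t\le n\tau/\lambda}D_t\qquad(0\le\tau\le\lambda)$$
converges to a pair of standard Brownian motions $(\Theta_\tau-\Theta_0,\,W_\tau)$. By Lemma 6 their correlation is $\varrho=\nu/\sqrt{2k\,\pi(v_0)}\ne0$. The initial height $u_0$ is uniform, and independent of the slopes and the subsequent increments. So $\alpha Y_0$ converges, modulo $2\pi$, to an independent uniform variable $\Theta_0$.

Since the martingale increments are bounded, the discrete stochastic integrals converge jointly with their integrands and integrators (Kurtz and Protter, 1991, Theorem 2.2). In $V_n$, we may replace $v_0$ by $\pi(v_0)$, by applying the ergodic theorem for the slopes on short intervals of $\tau$. We conclude that
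$$\hat T_n\Rightarrow\frac I{\sqrt V},\qquad\text{where}\quad I=\int_0^\lambda s(\Theta_\tau)\,dW_\tau,\quad V=\int_0^\lambda s(\Theta_\tau)^2\,d\tau .$$

It remains to choose $\lambda$. We have
$$s^2=10+6\cos x+\sin x+6\sin2x+\tfrac12\cos2x+\sin3x-\tfrac12\cos4x .$$
Let $q$ be a periodic solution of $q''/2=10-s^2$. The coefficients of $\cos x$ and $\sin2x$ in $q'$ are $2$ and $-1/2$, so the average of $sq'$ over the circle is $3/4$. By Itô's formula,
$$V-10\lambda=\int_0^\lambda q'(\Theta_\tau)\,d\Theta_\tau+q(\Theta_0)-q(\Theta_\lambda).$$
Hence, as $\lambda\to\infty$,
$$\mathbf E[I(V-10\lambda)]=\tfrac34\varrho\lambda+O(\sqrt\lambda),\qquad\mathbf E\big[|I|(V-10\lambda)^2\big]=O(\lambda^{3/2}).$$
Since $V\ge\lambda$ and $\mathbf EI=0$, expanding $V^{-1/2}$ about $10\lambda$ gives
$$\mathbf E\big[I/\sqrt V\big]=-\tfrac38\,10^{-3/2}\varrho\,\lambda^{-1/2}+O(\lambda^{-1}).$$
This is non-zero for a sufficiently large fixed $\lambda$. ∎

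**Remark.** The same construction shows that (A2) cannot be dropped from Theorem 1. Take $k=1$, and let $u_0$ and $u_1$ be separate coordinates, updated in that order. Lemma 6 and the proof above then apply with $\nu=1$. We obtain stationary two-variable Gibbs samplers satisfying (A1) with $\gamma=1$, and (A3) with $\beta=O(1)$ and $\epsilon=O(1/n)$, for which $V_n/n$ is bounded below. But $h$ now depends on both variables, and $S_n/\sqrt{V_n}$ is not asymptotically standard normal.

## Appendix: Two Comparison Lemmas.

Neither lemma uses (A1), (A2), or any form of reversibility.

**Lemma A1.** *Suppose that, outside an event of probability $\eta'$, we have $Y,Y'>0$, $|\log(Y'/Y)|\le\eta$ and $|T'-T|\le\eta(1+|T|)$. Then*
$$\mathcal D(T',Y')\le3\,\mathcal D(T,Y)+C(\eta+\eta').$$

**Proof.** We may assume that $\eta\le1/4$. Outside the exceptional event, $\chi(\log Y)$ and $\chi(\log Y')$ differ by at most $\eta$. Also $\mathbf 1\{T\le x\}$ and $\mathbf 1\{T'\le x\}$ can differ there only if $|T-x|\le2\eta(1+|x|)$. This interval has standard normal measure at most $C\eta$, uniformly in $x$. So $T$ lies in it with probability at most $C\eta+2\mathcal D(T,Y)$. ∎

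**Lemma A2.** *Assume (A3) and $\mu\ll\pi$. Let $0<\sigma\le\beta$, and suppose that*
$$\eta=\Big(\frac{\beta^4}{\sigma^4m}\Big)^{1/3}+\frac\beta{\sigma\sqrt b}+\frac{\epsilon\sqrt n}\sigma$$
*is less than a sufficiently small absolute constant. Then outside an event of probability $C\eta$, both of the following hold: if $\hat\sigma_n\ge2\sigma$ then $V_n\ge n\sigma^2$; and if $V_n\ge n\sigma^2$ then $|n\hat\sigma_n^2/V_n-1|\le C\eta$.*

**Proof.** Take $\beta=1$ and $r=n\sigma^2$. Let $\Delta_j$ and $V^{(j)}$ be the increments of $M$ and $V$ over batch $j$. The variables $\Delta_j^2-V^{(j)}$ are martingale increments. By Burkholder's inequality their second moments are at most $Cb^2$. Also $\mathbf EM_n^2\le n$. Hence
$$\mathbf P\Big(\Big|\sum_j\Delta_j^2-V_n\Big|>\eta r\Big)\le\frac C{\eta^2\sigma^4m}\le C\eta,\qquad\mathbf P\Big(\frac{M_n^2}m>\eta r\Big)\le\frac1{\eta\sigma^2m}\le\eta .$$
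Outside these events, $\Sigma=\sum_j(\Delta_j-M_n/m)^2$ satisfies $|\Sigma-V_n|\le2\eta r$.

Moreover $|B_j-\Delta_j|\le2+b\epsilon$. Since centring is a contraction in Euclidean norm,
$$\Big|\sqrt{(1-1/m)\,n\hat\sigma_n^2}-\sqrt\Sigma\,\Big|\le\sqrt m\,(2+b\epsilon)\le2\eta\sqrt r .$$
As $1/m\le\eta$, both assertions follow. ∎
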